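# The Price of Permanent Pruning for Group-Sparsity Regularized Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage methods such as HSPG delete groups of variables permanently. Their guarantees for non-convex losses assume that the second stage starts near a minimizer. We prove that no cheap stopping rule can replace this assumption. Suppose a method sees values and gradients with Gaussian noise, and reaches a stationary point with high probability for every $L$-smooth loss that is bounded below. Run it on *any* strongly convex, $L'$-smooth loss with $L'<L/9$ whose group-sparse solution has $s$ non-zero groups. It then needs on the order of $((L/L'-1)/8)^{(s-1)/2}$ queries before its first permanent deletion. For strongly convex losses with curvature below $L$, a Lipschitz Hessian and a polynomially small complementarity margin, we determine the cost of deleting all zero groups up to polynomial factors. This cost is an explicit determinant built from the Hessian and the Jacobian of the proximal map.

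## 1 Introduction

Group sparsity saves computation once the zero groups are removed from the model. The Half-Space Stochastic Projected Gradient (HSPG) method of Chen et al. (2020) is organized around this step. It runs proximal stochastic gradient for $N_{\mathcal P}$ iterations, then switches to a step under which a zero group stays zero forever. The loss may be non-convex, and the analysis assumes that the switch happens near a minimizer around which the loss is convex. The authors note that this condition may be hard to verify, and use a stationarity test in practice. We ask how many queries a valid rule needs.

**Problem Setting.** For a partition $\mathcal G$ of $\{1,\dots,n\}$ and $\lambda>0$, consider

$$\min_{x\in\mathbb R^n}\ \Psi_h(x):=h(x)+\lambda\Omega(x),\qquad \Omega(x)=\sum_{g\in\mathcal G}\|[x]_g\|. \tag{1}$$

We scale the smoothness constant known to the method to $L=1$. For $\ell\in(0,1]$, let $\mathcal F$ be the class of differentiable losses $h$, bounded below, for which $\frac12\|\cdot\|^2-h$ and $h+\frac\ell2\|\cdot\|^2$ are convex. The choice $\ell=1$ means that $\nabla h$ is 1-Lipschitz, which is the standing assumption of HSPG.

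A query at $x$ returns $(h(x),\nabla h(x))$ plus fresh $N(0,\sigma^2I_{n+1})$ noise. A *solution* means a stationary point if $\sigma>0$, and a local minimizer if $\sigma=0$. The distinction is needed because one exact query verifies a correctly guessed stationary point.

A *test* is a randomized adaptive algorithm that may stop and output a closed set $C$. It is *$\tau$-sound* if, for every $h\in\mathcal F$, the probability that it outputs a set containing no solution is at most $\tau$. Suppose that, for every $h\in\mathcal F$, a method has a solution as a limit point with probability at least $1-\tau$. Stopping it when it first freezes a group $g$, and outputting $C=\{x:[x]_g=0\}$, gives a $\tau$-sound test. Lower bounds for tests therefore cover every switching rule and every projection region.

**Literature Review.** Identification is well understood when zero groups may return. Nutini et al. (2019) give a logarithmic iteration bound for proximal gradient on strongly convex problems. Stochastic results include Lee and Wright (2012), Dai et al. (2023) and, for non-convex losses, Qiu et al. (2023). Safe screening (Ndiaye et al., 2017) deletes groups permanently, but relies on convexity. Chen et al. (2021) apply HSPG to network pruning. We know of no earlier query lower bound for permanent pruning with non-convex losses.

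The closest work on certification concerns global optimization. Bachoc et al. (2021) characterize the cost of certifying a Lipschitz optimum, instance by instance, with constants exponential in the dimension. We borrow their idea of perturbing a fixed instance. Hessian determinants appear in estimates for the cluster problem of branch and bound (Neumaier, 2004; Wechsung et al., 2014). To defeat a global certificate it suffices to hide one low value. To defeat a pruning decision we must remove every solution from a subspace. We do so with a hidden channel, an idea used for non-smooth functions by Kornowski and Shamir (2022), which we build in the dual of Toland (1979).

**Our Contributions.**

- *Exponential Lower Bound:* On every strongly convex loss whose curvature is a small enough fraction of $\ell$, a sound method needs exponentially many queries in $s$ to delete even one group (Theorem 1). No condition on the margins is needed.
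- *Determinant Law:* With a Lipschitz Hessian and a small positive margin, deleting all zero groups costs at least an explicit determinant $Q$ divided by a polynomial. The same bound holds at every positive margin for locating a solution in a small ball (Theorem 2).
- *Matching Test:* A sound test attains $Q$ up to polynomial factors, with or without noise (Theorem 3).

## 2 The Certified Switch

Let $\mathrm{Prox}$ be the proximal map of $\lambda\Omega$. Write $\Psi_h=G-F_h$, where $G=\frac12\|\cdot\|^2+\lambda\Omega$ and $F_h=\frac12\|\cdot\|^2-h$. Put $\nu=1/(1+\ell)$. The curvature conditions in $\mathcal F$ say exactly that $F_h$ is convex with a $\nu$-strongly convex conjugate $F_h^*$. Also $\nabla G^*=\mathrm{Prox}$.

We work with the trial iterate $z=\nabla F_h(x)=x-\nabla h(x)$ and the dual objective

$$D_h(z):=F_h^*(z)-G^*(z).$$

Call $z$ *critical* if $\mathrm{Prox}(z)\in\partial F_h^*(z)$. The next lemma is Toland duality in our setting.

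**Lemma 1.** *The map $\mathrm{Prox}$ sends the critical points bijectively onto the stationary points of $\Psi_h$. It sends the finite-valued local minimizers of $D_h$ bijectively onto the local minimizers of $\Psi_h$.*

Let $x^*$ be a minimizer for a loss $f$, and let $z^*=x^*-\nabla f(x^*)$. When the derivatives exist, put $W=I-\nabla^2f(x^*)$ and let $J$ be the Jacobian of $\mathrm{Prox}$ at $z^*$. Define

$$H=W^{-1}-J,\qquad B=W^{-1}-\nu I.$$

Here $H$ is the Hessian of $D_f$, and $B$ is the curvature that can be removed from $D_f$ without leaving $\mathcal F$. When both are positive definite, choose $S$ with

$$S^\top HS=I,\qquad S^\top BS=M=\mathrm{diag}(m_i),\qquad\text{and set}\qquad Q:=\prod_{i=1}^n\max\{1,m_i\}^{1/2}. \tag{2}$$

We write $\|y\|_M^2=y^\top My$, and $\mathbb B(t)$ for the closed Euclidean ball of radius $t$ about the origin.

**Lemma 2.** *Let $M$ be diagonal with entries in $(0,\bar\kappa]$, where $\bar\kappa\ge2$. Let $Q$ be as in (2) and $Y=10n^{3/2}$. There are a compact set $\mathcal Y$ with $\mathbb B(1/Y)\subseteq\mathcal Y\subseteq\mathbb B(Y)$, and a set $\mathcal N\subseteq\mathbb B(2Y)$ of $O(n^{5/2}\log(n\bar\kappa)\,Q)$ points, such that every $y\in\partial\mathcal Y$ has a $w\in\mathcal N$ with*

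$$\|y-w\|_M\le\|y\|-1/(3Y).$$

In Algorithm 1, the $j$th *evaluation* averages $\max\{1,\lceil4\sigma^2r^{-6}(n+1+\log(2j^2/\tau))\rceil\}$ queries at one point. By the chi-square tail bound, all evaluations have error at most $r^3$ with probability at least $1-\tau$.

> **Algorithm 1** (Certified Switch). **Input:** $x_0$ and $r,\tau\in(0,1)$.
> 1. Run proximal gradient with unit step size until a step has length at most $r^2$. Let $\hat x$ be the start of that step and $\hat z$ its computed trial iterate.
> 2. Estimate the Hessian at $\hat x$ by symmetrized gradient differences with spacing $r$. With the Jacobian of $\mathrm{Prox}$ at $\hat z$, form $\hat W,\hat S,\hat M$ as in (2). Give up if they are undefined.
> 3. Apply Lemma 2 to $\hat M$. Evaluate at $x_w=\hat x+r\hat W^{-1}\hat Sw$ for each $w\in\mathcal N$. Put $\mathcal K=\hat z+r\hat S\mathcal Y$.
> 4. Check whether every $h\in\mathcal F$ that matches all evaluations within $r^3$ satisfies $\nabla F_h(\hat x)\in\mathcal K$ and $D_h>D_h(\nabla F_h(\hat x))$ on $\partial\mathcal K$. If so, output $C=\mathrm{Prox}(\mathcal K)$. Otherwise give up.

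Giving up means producing no output. We count only queries, and make no claim about running time.

**Intuition of the Bounds.** Strong convexity of $F_h^*$ turns an evaluation at $x$ into a global lower bound,

$$D_h(z)\ \ge\ \langle x,z\rangle-F_h(x)+\tfrac\nu2\|z-\nabla F_h(x)\|^2-G^*(z). \tag{3}$$

Algorithm 1 uses about $Q$ such bounds to build a closed barrier around $z^*$. With far fewer queries, a narrow descending tunnel can pass between them. The tunnel ends at a minimizer that uses a deleted group.

## 3 Complexity Analysis

The following assumptions concern the loss $f$ on which a test is run. The lower bounds hold even for tests designed with knowledge of $f$.

**Assumption 1.** *The loss $f$ is $\mu$-strongly convex, and $\nabla f$ is $L'$-Lipschitz with $L'\le1-\mu$. The minimizer $x^*$ of $\Psi_f$ has $s\ge1$ non-zero groups and a non-empty set $Z$ of zero groups.*

**Assumption 2.** *The Hessian $\nabla^2f$ is $\rho$-Lipschitz, and $2\delta_3:=\min_{g\in Z}(\lambda-\|[\nabla f(x^*)]_g\|)>0$.*

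**Notations:** Let $\kappa=1/\mu\ge2$, $2\delta_1=\min_{g\notin Z}\|[x^*]_g\|$ and $\Delta=\min\{\delta_1,1/\rho\}$. For $T\ge1$, let $p_T(C_0)$ be the probability that a test, run on $f$, outputs a subset of $C_0$ within $T$ queries.

**Theorem 1.** *Under Assumption 1, let $C_0$ be the set of points with at least one zero group. For every $\sigma\ge0$, every $\tau$-sound test satisfies*

$$p_T(C_0)\le\tau+T\,K^{-(s-1)/2},\qquad K=\frac{\ell(1-L')}{4(1+\ell)L'}.$$

*Soundness is needed only on those $h\in\mathcal F$ for which $\Psi_h$ has exactly one local minimizer, and $h$ is strongly convex on the ball about it of radius $\delta_1$ (computed at that minimizer).*

**Remark:** For $\ell=1$ we have $K=(1/L'-1)/8$. The last sentence shows that the local convexity assumed by Chen et al. (2020), on a ball of radius at most $\delta_1$, does not help. The cost comes from permanence. With exact gradients and a positive margin, proximal gradient finds the zero groups of $x^*$ in $O(\kappa\log(2+\|x_0-x^*\|/\delta_3))$ steps (Nutini et al., 2019). Its limit points are stationary for every loss in $\mathcal F$.

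**Theorem 2.** *Under Assumptions 1 and 2, let $\Gamma=10^6n^4\kappa^9$. For every $\sigma\ge0$, every $\tau$-sound test satisfies*

$$p_T(C_0)\le\tau+200\,n\sqrt\kappa\;T/Q$$

*in each of the following cases:*

*(a) $C_0=\{x:[x]_g=0\text{ for all }g\in Z\}$, provided $\delta_3\le\Delta/\Gamma$;*

*(b) $C_0=x^*+\mathbb B(R)$, where $R\le\min\{\Delta,\delta_3\}/\Gamma$.*

**Theorem 3.** *Algorithm 1 is $\tau$-sound for every $r$. There is an absolute constant $c_0$ such that the following holds under Assumptions 1 and 2. Let $R>0$ and $r\le(\min\{1,\Delta,\delta_3,R\}/(n\kappa))^{c_0}$. With probability at least $1-\tau$, the algorithm run on $f$ makes*

$$N=O\Big(n^{5/2}\log(n\kappa)\,Q+\kappa\log\frac{2+\|x_0-x^*\|}{r}\Big)$$

*evaluations and outputs a subset of $x^*+\mathbb B(R)$ whose points all have zero groups exactly $Z$. Each evaluation uses $O(1+\sigma^2r^{-6}(n+\log(N/\tau)))$ queries.*

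**Remark:** In both cases of Theorem 2, the query complexity is therefore $Q$ up to polynomial factors. The bounds differ by no factor of the form $c^n$. The next result describes how $Q$ depends on the groups.

**Proposition 1.** *Under Assumptions 1 and 2, the singular values of $S$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and every $m_i$ lies in $[1/\kappa,\kappa]$. The number of $m_i$ above 1 is $k=s+\sum_{g:\,\ell\|[x^*]_g\|>\lambda}(|g|-1)$, and*

$$\Big(\frac{1+\ell/L'}{1+\ell}\Big)^{s/2}\le Q\le\Big(\frac{1+\ell\kappa}{1+\ell}\Big)^{k/2}.$$

**Remark:** A non-zero group of norm at most $\lambda/\ell$ contributes one factor, however many variables it has. In its other directions, the known curvature of the regularizer outweighs any negative curvature the loss could hide.

## 4 Worked Examples

Take $f(x)=\frac\mu2\|x-b\|^2$ and $\ell=1$, and put $t_g=\|[x^*]_g\|/\lambda$. Then (2) gives

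$$Q^2=\prod_{g\notin Z}\frac{\kappa+1}{2}\max\Big\{1,\frac{(\kappa+1)(t_g+1)}{2(t_g+\kappa)}\Big\}^{|g|-1}.$$

For $\kappa=199$ and 20 non-zero groups of size 10, the values are as follows.

| Group norms | $t_g\le1$ | $t_g=21$ | $t_g\to\infty$ |
|---|---|---|---|
| $Q$ | $10^{20}$ | $10^{110}$ | $10^{200}$ |

At every margin, Theorem 1 applies with $K^{(s-1)/2}>10^{13}$.

For singleton groups and general $\ell$, the same loss has $Q=((1+\ell\kappa)/(1+\ell))^{s/2}$. This is polynomial in $s$ exactly when $\ell=O(\mu\log s/s)$. So in the cases of Theorem 2, a polynomial test exists for this loss only if it is promised near-convexity to that degree.

## 5 Conclusions and Future Work

The closeness assumption of HSPG cannot be checked cheaply under its own smoothness assumptions, even when the actual loss is a strongly convex quadratic. Our sharp law for pruning requires a small margin. At large margins we have only the bounds of Theorems 1 and 3, and the exact exponent remains open. The hidden losses in our proofs need not have Lipschitz Hessians, so the lower bounds do not cover methods that are promised one.

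## Appendix A. Duality and the Determinant

**Proof of Lemma 1.** Stationarity of $x$ means that $z=\nabla F_h(x)$ lies in $\partial G(x)$. By conjugacy, this is equivalent to $x\in\partial F_h^*(z)$ and $x=\mathrm{Prox}(z)$. This proves the first claim. A finite-valued local minimizer of $D_h$ is critical, because $F_h^*$ is convex and $G^*$ is differentiable. The Fenchel–Young inequality gives

$$\Psi_h(x')\ge D_h(\nabla F_h(x')),\qquad D_h(z')\ge\Psi_h(\mathrm{Prox}(z'))$$

for all $x',z'$, with equality at critical pairs. Both maps are continuous, so local minimality passes in both directions. ∎

**Proof of Proposition 1.** The matrix $J$ is block diagonal and vanishes on $Z$. On $g\notin Z$ it has eigenvalue 1 along $[x^*]_g$, and eigenvalue $\|[x^*]_g\|/(\|[x^*]_g\|+\lambda)$ on the orthogonal complement. Since $B-H=J-\nu I$, Sylvester's law of inertia gives the formula for $k$.

From $\mu I\preceq W\preceq(1-\mu)I$ we get $\frac{\mu}{1-\mu}I\preceq H\preceq\kappa I$. This bounds $S$, because $SS^\top=H^{-1}$. Next, $B\succeq W^{-1}-I\succeq\mu W^{-1}\succeq\mu H$, so $m_i\ge1/\kappa$. From $B-H\preceq(1-\nu)I$ we get

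$$m_i\le1+(1-\nu)(\kappa-1)=\frac{1+\ell\kappa}{1+\ell}\le\kappa.$$

On the $s$-dimensional space where $J=I$, the quadratic form of $H$ is at most $\frac{L'}{1-L'}\|v\|^2$, and that of $B-H$ equals $(1-\nu)\|v\|^2$. By the Courant–Fischer theorem, at least $s$ of the $m_i$ are at least $(1+\ell/L')/(1+\ell)$. ∎

## Appendix B. The Tunnel Construction

Let $f$ satisfy Assumption 1, and write $F=F_f$ and $D=D_f$. Then $F^*$ is differentiable and $(1-\mu)^{-1}$-strongly convex. Hence $D$ is strongly convex with minimizer $z^*$. In this appendix $S$ is any invertible matrix. Put

$$z(y)=z^*+Sy,\qquad E(y)=D(z(y))-D(z^*),\qquad\phi(y)=F^*(z(y))-\tfrac\nu2\|z(y)\|^2.$$

For $A\succ0$, $u\in\mathbb R^n$, $\theta,r>0$ and $\varepsilon\ge0$, define

$$d(y)=\max_{0\le t\le r}\big\{\varepsilon+\theta t-\|y-tu\|_A\big\}. \tag{4}$$

This function is concave and 1-Lipschitz in $\|\cdot\|_A$. The *tunnel* is the set $\{d>0\}$. We write $d_+=\max\{d,0\}$.

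**Lemma 3.** *Suppose $\phi-\frac12\|\cdot\|_A^2$ is convex on an open convex set containing $\{d\ge0\}$. Then some $h=h_{u,\varepsilon}\in\mathcal F$ satisfies $F_h^*(z(y))=F^*(z(y))-\frac12d_+(y)^2$ for all $y$. Moreover:*

*(i) If $\nabla F(x)=z(y)$ and $d(y)\le0$, then $h$ and $f$ have the same value and gradient at $x$.*

*(ii) If $z(y)$ is critical for $h$ and $d(y)\le0$, then $y=0$ and $\varepsilon=0$.*

*(iii) Let $z(y)$ be critical for $h$ with $d(y)>0$, and put $\xi=\nabla E(y)/d(y)$. Then $\|\xi\|_{A^{-1}}\le1$ and $\langle\xi,y\rangle\le d(y)$. If $\langle\xi,u\rangle<\theta$, the maximum in (4) is attained at $t=r$. If in addition $y\ne ru$, then $\xi=A(ru-y)/\|ru-y\|_A$, so $\|\xi\|_{A^{-1}}=1$.*

*Proof.* Write $d$ as an infimum of affine functions $l$ whose slopes have $A^{-1}$-norm at most 1. Each $\frac12\|\cdot\|_A^2-\frac12l_+^2$ is convex, and so is their supremum $\frac12\|\cdot\|_A^2-\frac12d_+^2$. Thus $\phi-\frac12d_+^2$ is convex near $\{d\ge0\}$. Elsewhere it equals the convex function $\phi$. It is locally convex everywhere, hence convex.

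The prescribed $F_h^*$ is therefore $\nu$-strongly convex, and we define $h$ through its conjugate. Conjugation does not increase uniform distance, so $h-f$ is bounded and $h\in\mathcal F$.

Where $d\le0$, the function $d_+^2$ has value and gradient zero. This gives (i) by conjugacy. It also gives (ii), since $\nabla E$ vanishes only at 0 and $d(0)\ge\varepsilon$.

For (iii), criticality makes every directional derivative of $E-\frac12d_+^2$ at $y$ non-negative. So $\xi$ is a supergradient of $d$ at $y$, and $\|\xi\|_{A^{-1}}\le1$. The supergradient inequality at 0 gives $0\le d(0)\le d(y)-\langle\xi,y\rangle$. If some $t<r$ attains the maximum, then $d(y+(r-t)u)\ge d(y)+\theta(r-t)$, which forces $\langle\xi,u\rangle\ge\theta$. If $t=r$ and $y\ne ru$, the term with $t=r$ is a minorant of $d$ that touches it at $y$ and is differentiable there. Its gradient must equal $\xi$. ∎

**Lemma 4.** *Let $u$ be random, and let Lemma 3 apply for all its values and all small $\varepsilon\ge0$. Suppose that $C_0$ contains no local minimizer for $h_{u,0}$, and no stationary point for $h_{u,\varepsilon}$ when $\varepsilon>0$ is small. Suppose that each fixed $y$ lies in the tunnel for $\varepsilon=0$ with probability at most $\pi$. Then every $\tau$-sound test has $p_T(C_0)\le\tau+T\pi$.*

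*Proof.* The run on $f$ is independent of $u$. So for some $u$, the probability that one of its first $T$ queries maps into the tunnel is at most $T\pi$. Couple the runs on $f$ and $h_{u,0}$ with the same noise and random choices. By Lemma 3(i) they agree until that happens. Hence the test, run on $h_{u,0}$, outputs a subset of $C_0$ within $T$ queries with probability at least $p_T(C_0)-T\pi$. This settles the case $\sigma=0$.

For $\sigma>0$, put $e=h_{u,\varepsilon}-h_{u,0}$. The conjugates converge uniformly as $\varepsilon\to0$, so $\sup|e|\to0$. Since $\nabla e$ is 2-Lipschitz, $\sup\|\nabla e\|^2\le8\sup|e|$. The Kullback–Leibler divergence between the two transcripts of $T$ queries is at most $T\sup(e^2+\|\nabla e\|^2)/(2\sigma^2)$, which tends to 0. Pinsker's inequality and soundness on $h_{u,\varepsilon}$ finish the proof. ∎

## Appendix C. Complexity Analysis Proof

### C.1 Proof of Theorem 1

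Put $a=L'/(1-L')$ and $\omega=1-\nu$, so that $K=\omega/(4a)$. We may assume $K>1$ and $s\ge2$. Fix $\theta\in(\sqrt a,\sqrt\omega)$ and let $c=(\theta-\sqrt a)/4$. Take $S=I$, $A=\omega I$ and $\varepsilon\in[0,1]$. Lemma 3 applies for every $r$, since $F^*$ is 1-strongly convex.

The $s$ vectors $[x^*]_g/\|[x^*]_g\|$ with $g\notin Z$, padded with zeros, are orthonormal. Let $u_0$ be uniform among the unit vectors in their non-negative span. Fix a unit vector $w$ that is supported on $Z$ and non-zero on each group of $Z$. Put $u=u_0+c\theta w$, so that $1\le\|u\|\le2$.

**Splitting the gradient.** Let $\Pi=I-\mathrm{Prox}$, which projects each group onto the ball of radius $\lambda$. Then $\nabla E=U+P$, where

$$U(y)=\nabla F^*(z^*+y)-x^*-y,\qquad P(y)=\Pi(z^*+y)-\Pi(z^*).$$

The map $U$ is the gradient of a $\mu$-strongly convex, $a$-smooth function, and $U(0)=0$. The map $P$ is monotone and bounded. For $g\notin Z$, the point $[\Pi(z^*)]_g$ maximizes $\langle\cdot,[x^*]_g\rangle$ over its ball. Therefore $\langle P(y),u_0\rangle\le0$ for all $y$. Also $P(tu_0)=0$ for $t\ge0$.

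**Critical points in the tunnel.** Let $y$ be one, and write $d=d(y)$. Lemma 3(iii) gives $d^2\ge\langle\nabla E(y),y\rangle\ge\langle U(y),y\rangle$. By co-coercivity and strong convexity,

$$\|U(y)\|\le\sqrt a\,d,\qquad d\ge\sqrt\mu\,\|y\|.$$

Since $\|\xi\|\le1$, we get $\langle\xi,u\rangle\le\sqrt a+c=\theta-3c$. So $t=r$, and $\|y\|\ge r-(\theta r+1)/\sqrt\omega$. This bound tends to infinity with $r$. For large $r$, uniformly in $u_0$ and $\varepsilon$, we thus have $\|P(y)\|\le cd$. It follows that $\|\xi\|\le\theta-3c<\sqrt\omega$. Lemma 3(iii) now forces $y=ru$.

Enlarge $r$ so that $c\theta r\|[w]_g\|>2\lambda$ for all $g\in Z$. Then every group of $\tilde x=\mathrm{Prox}(z^*+ru)$ is non-zero. If $\varepsilon>0$, no other point is stationary. If $\varepsilon=0$, the only other candidate is $x^*$. It is not a local minimizer, because

$$E(tu_0)-\tfrac12d_+(tu_0)^2\le\tfrac12\big(a-(\theta-c)^2\big)t^2<0\qquad(0<t\le r).$$

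Since $\Psi_h$ is coercive, $\tilde x$ is its unique local minimizer.

**Convexity near $\tilde x$.** At $y=ru$, every $\xi'$ within distance $c$ of $\xi$ has $\|\xi'\|\le\sqrt\omega$ and $\langle\xi',u\rangle\le\theta$. For all $y'$ and $t\in[0,r]$, this gives

$$\theta t-\|y'-tu\|_A\le\theta t+\langle\xi',y'-tu\rangle\le\theta r+\langle\xi',y'-ru\rangle.$$

So $\xi'$ is a supergradient of $d$ at $ru$, where $d=\varepsilon+\theta r$. Hence $\partial F_h^*(z^*+ru)$ contains $\tilde x+\mathbb B(c\theta r)$. On that ball $\nabla F_h$ is constant, so $h$ is 1-strongly convex there. Each group of $\tilde x$ in $Z$ has norm at most $c\theta r$, so this radius exceeds the $\delta_1$ of $\tilde x$.

**Hitting probability.** Let $\varepsilon=0$ and let $y$ lie in the tunnel. Its projection onto the span of the $s$ vectors above is non-zero. That projection makes an angle less than $\psi=\arcsin(\theta/\sqrt\omega)$ with $u_0$. A cap of angular radius $\psi$ in $\mathbb S^{s-1}$ has normalized measure at most $\frac12\sin^{s-1}\psi$, and the orthant has measure $2^{-s}$. Lemma 4 applies with $\pi=(2\theta/\sqrt\omega)^{s-1}$. Now let $\theta\downarrow\sqrt a$. ∎

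### C.2 Proof of Theorem 2

Take $S$ and $M$ from (2), and set

$$\gamma=\frac1n,\qquad\eta=\frac{\gamma^2}{100\kappa},\qquad\theta=1+\gamma,\qquad A=(1-\eta)M,\qquad r\le r_0:=\frac{\eta\Delta}{6\kappa^6},\qquad\varepsilon\le\frac{\gamma r}2.$$

The entries $A_{ii}$ lie in $[1/(2\kappa),\kappa]$. Let $I_+=\{i:A_{ii}\ge(1+3\gamma)^2\}$. Subscripts $+$ and $-$ denote restriction to $I_+$ and to its complement. We have

$$\prod_{i\in I_+}\frac{1+3\gamma}{\sqrt{A_{ii}}}=\prod_{i=1}^n\min\Big\{1,\frac{1+3\gamma}{\sqrt{A_{ii}}}\Big\}\le\frac{(1+3\gamma)^n}{(1-\eta)^{n/2}\,Q}\le\frac{21}Q. \tag{5}$$

If $I_+$ is empty, then $Q\le21$ and the theorem is trivial. Otherwise let $u=u_0+\eta w$, where $u_0$ is a unit vector supported on $I_+$ and $\|w\|\le1$. We choose $u_0$, $w$ and $r$ below.

**Local estimates.** The set $\{d\ge0\}$ lies in $\mathbb B(2r+2.5\sqrt{2\kappa}\,r)$, and hence in the open ball $V$ of radius $6\sqrt\kappa\,r$. On $V$ we have $\|Sy\|\le\chi\Delta$, where $\chi=\eta/\kappa^5$.

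The map $\nabla F^*$ is $\kappa$-Lipschitz, so $\nabla^2F^*=(I-\nabla^2f\circ\nabla F^*)^{-1}$ is $\kappa^3\rho$-Lipschitz. On $V$ this gives $\nabla^2\phi\succeq M-\kappa^4\chi I\succeq A$, and Lemma 3 applies.

On a non-zero group, the Jacobian of $\mathrm{Prox}$ at $v$ is $I-\lambda(I/\|v\|-vv^\top/\|v\|^3)$. It is $(6/\delta_1)$-Lipschitz within distance $\delta_1$ of $[z^*]_g$. Call $y$ *sparse* if $\mathrm{Prox}(z(y))$ vanishes on $Z$. For sparse $y\in V$ we obtain

$$\|\mathrm{Prox}(z(y))-x^*-JSy\|\le6\chi\|Sy\|,\qquad\|\nabla E(y)-y\|\le\kappa(\kappa^3+6)\chi\|y\|\le\eta\|y\|. \tag{6}$$

**A sparse critical point in the tunnel equals $ru$.** Let $y$ be such a point, and write $d=d(y)$ and $q=\nabla E(y)=d\xi$. By (6) and Lemma 3(iii),

$$d^2\ge\langle q,y\rangle\ge(1-2\eta)\|q\|^2.$$

Hence $\|\xi\|\le1+2\eta$ and $\|y\|\le2d$. Then $\langle\xi,u\rangle\le(1+2\eta)(1+\eta)<\theta$, so $t=r$. Since $\|u\|_A\ge(1+3\gamma)(1-\eta)\ge1+2\gamma$,

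$$2\sqrt\kappa\,d\ge\|y\|_A\ge(1+2\gamma)r-\theta r-\varepsilon\ge\gamma r/2.$$

Suppose $y\ne ru$. Lemma 3(iii) gives $ru-y=\beta A^{-1}q$ for some $\beta>0$. Equivalently,

$$(I+\beta A^{-1})q=ru+(q-y).$$

The matrix on the left is diagonal with entries at least 1. So $\|q_-\|\le\eta r+\eta\|y\|\le6\eta\sqrt\kappa\,d/\gamma$. This leads to the contradiction

$$1=\|\xi\|_{A^{-1}}\le\frac{1+2\eta}{1+3\gamma}+\sqrt{2\kappa}\cdot\frac{6\eta\sqrt\kappa}\gamma\le1-\frac\gamma2+\frac\gamma{10}.$$

When $\varepsilon=0$, the point $y=0$ is also critical. It is not a local minimizer, since $E(tu)-\frac12d_+(tu)^2\le\frac12(\|u\|^2-\theta^2)t^2+o(t^2)$ and $\|u\|<\theta$. It remains to place $\mathrm{Prox}(z(ru))$ outside $C_0$.

**Case (a).** Let $g\in Z$ attain the margin. Let $e$ be a unit vector supported on $g$ with $\langle e,z^*\rangle=\lambda-2\delta_3$. Take $r=r_0$ and $w=S^\top e/\|S^\top e\|$. Draw $u_0$ uniformly from the unit sphere of $\mathbb R^{I_+}$, conditioned on $\langle w,u_0\rangle\ge0$. Then

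$$\langle e,z(ru)\rangle\ge\lambda-2\delta_3+\frac{\eta r_0}{\sqrt\kappa}>\lambda,$$

because $\eta r_0/\sqrt\kappa=\Delta/(6\cdot10^4n^4\kappa^{8.5})>2\Delta/\Gamma$. So $ru$ is not sparse.

**Case (b).** Take $w=0$ and $r=\min\{r_0,\delta_3/(3\kappa)\}$, and draw $u_0$ uniformly. Now every point of $V$ is sparse. For $v=Su_0$ we have $v^\top(J-\nu I)v=u_0^\top(M-I)u_0>0$, so $\|Jv\|\ge\|v\|/2$. By (6),

$$\|\mathrm{Prox}(z(ru))-x^*\|\ge(\tfrac12-6\chi)\,r\|v\|\ge\frac r{3\sqrt\kappa}>R.$$

**Hitting probability.** Let $\varepsilon=0$ and fix $y$. If $y$ lies in the tunnel, then $u_0$ is within $A$-distance $\theta+\eta\sqrt\kappa\le1+2\gamma$ of $\mathbb Ry_+$. The points of $\mathbb R^{I_+}$ within $A$-distance $1+2\gamma$ of $\mathbb Ry_+$ form a convex set containing 0. Its spherical measure is therefore at most the fraction of the unit ball that it occupies.

For points of the unit ball, only the part of $\mathbb Ry_+$ with $A$-norm at most $\sqrt\kappa+3$ matters. That segment has a $\gamma$-net in $\|\cdot\|_A$ of at most $4n\sqrt\kappa$ points. By (5), an $A$-ball of radius $1+3\gamma$ has at most $21/Q$ times the volume of the unit ball. The conditioning in case (a) costs a factor of at most 2. Lemma 4 thus applies with $\pi=168n\sqrt\kappa/Q$. ∎

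### C.3 Proof of Lemma 2

We use random coding (Shannon, 1959) and Gaussian isoperimetry (Borell, 1975). The latter says that a 1-Lipschitz function of a standard Gaussian vector falls more than $\gamma$ below its median with probability at most $1-\Phi(\gamma)$, where $\Phi$ is the standard normal distribution function.

Replace each $m_i$ by $\max\{m_i,1+1/n\}$. This only increases $\|\cdot\|_M$, and now $\sqrt{\det M}\le\sqrt e\,Q$. Let $\mathbb P=N(0,I-M^{-1})$ and $\mathbb P_y=N\big((I-M^{-1})y,\,(I-M^{-1})M^{-1}\big)$. Bayes' rule for the observation $y=w+N(0,M^{-1})$ gives

$$\frac{d\mathbb P_y}{d\mathbb P}(w)=\sqrt{\det M}\,\exp\Big(\tfrac12\|y\|^2-\tfrac12\|y-w\|_M^2\Big). \tag{7}$$

Under $\mathbb P_y$, the variable $\|y-w\|_M$ has the law of $\|M^{-1/2}y+(I-M^{-1})^{1/2}\zeta\|$ with $\zeta$ standard Gaussian. This expression is 1-Lipschitz in both $\zeta$ and $y$. Its median $\mathrm{med}(y)$ is therefore continuous. By Markov's inequality, $\mathrm{med}(y)\le(1-\frac1{4n})\|y\|+\sqrt{2n}$.

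Put $\gamma=1/Y$ and $\mathcal Y=\{y:\|y\|\le\mathrm{med}(y)+\gamma\}$. This set is compact and lies between $\mathbb B(\gamma)$ and $\mathbb B(Y)$. On its boundary, $\mathrm{med}(y)=\|y\|-\gamma$. For such $y$, isoperimetry gives

$$\mathbb P_y\big(\|y\|-2\gamma\le\|y-w\|_M\le\|y\|-\gamma\big)\ge\Phi(\gamma)-\tfrac12\ge\gamma/3.$$

On this event the exponent in (7) is at most $2\gamma Y=2$. Hence

$$\mathbb P\big(\|y-w\|_M\le\|y\|-\gamma\big)\ge\frac{\gamma}{3e^{5/2}Q}.$$

Take a $\gamma/(3\sqrt{\bar\kappa})$-net of $\partial\mathcal Y$ with at most $(1+6Y^2\sqrt{\bar\kappa})^n$ points. By a union bound, $O(YQ\,n\log(n\bar\kappa))$ independent samples from $\mathbb P$ serve every net point with positive probability. Passing from the net to $\partial\mathcal Y$ loses at most $2\gamma/3$. A sample outside $\mathbb B(2Y)$ serves no point and can be discarded. ∎

### C.4 Proof of Theorem 3

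We work on the event that all evaluations have error at most $r^3$.

**Soundness.** If the algorithm outputs a set, the true loss $h$ passes the check in step 4. The lower semicontinuous function $D_h$ then attains its minimum over $\mathcal K$ at an interior point. By Lemma 1, $C$ contains a local minimizer of $\Psi_h$.

**Steps 1–3 on $f$.** Let $O_*$ hide fixed powers of $n\kappa/\min\{1,\Delta,\delta_3,R\}$. Each smallness condition on $r$ below holds once $c_0$ is large enough.

The iterates satisfy $\|x_{j+1}-x^*\|\le(1-\mu)\|x_j-x^*\|+r^3$. So step 1 ends within the stated logarithmic number of evaluations, with $\|\hat x-x^*\|\le2\kappa r^2$ and $\|\hat z-z^*\|\le3\kappa r^2$.

By the estimates in C.2, $\nabla^2F^*$ and $\nabla^2D$ are $O_*(1)$-Lipschitz within distance $\min\{\delta_1,\delta_3\}$ of $z^*$. The estimates of $W$, $H$ and $B$ in step 2 have error $O_*(r)$, so they are positive definite. Their ordered generalized eigenvalues are at most $(1+1/n)m_i\le2\kappa$. Hence $|\mathcal N|=O(n^{5/2}\log(n\kappa)\,Q)$. Taylor expansion also gives $\nabla F(x_w)=\hat z+r\hat Sw+O_*(r^2)$.

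**Step 4 on $f$.** Let $h\in\mathcal F$ match the evaluations. At the evaluated points, its values and gradients are within $2r^3$ of those of $f$. The point $z_h=\nabla F_h(\hat x)$ is within $r^3$ of $\hat z$, so $z_h\in\mathcal K$. We have

$$D_h(z_h)=\langle\hat x,z_h\rangle-G^*(z_h)-F_h(\hat x).$$

The function $z\mapsto\langle\hat x,z\rangle-G^*(z)$ is 1-Lipschitz within $r^3$ of $\hat z$. Thus $D_h(z_h)\le D(z_f)+4r^3\le D(z^*)+O_*(r^3)$.

Now let $z=\hat z+r\hat Sy$ with $y\in\partial\mathcal Y$, and take $w$ from Lemma 2. Apply (3) at $x_w$. Replacing $h$ by $f$ on the right side changes it by $O_*(r^3)$. For $f$, Taylor expansion of $F^*$ about $\nabla F(x_w)$ shows that the right side equals $D(z)-\frac12\|z-\nabla F(x_w)\|_B^2+O_*(r^3)$. Therefore

$$D_h(z)-D_h(z_h)\ge\frac{r^2}2\big(\|y\|^2-\|y-w\|_{\hat M}^2\big)-O_*(r^3)\ge\frac{r^2}{18Y^2}-O_*(r^3)>0.$$

So the check succeeds. Finally, $\mathcal K$ lies within distance $O_*(r)<\min\{\delta_1,\delta_3,R\}$ of $z^*$. Every point of $C$ therefore has zero groups exactly $Z$ and lies within $R$ of $x^*$. ∎
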